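# Perfect Coordination in the Minority Game When Winners Stay and Losers Are Selfish

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Minority Game under the rule that winners repeat their decision, and leave the losers' switching probabilities to self-interest. If every player maximizes his chance of winning the next round, the $N$ players almost surely end in a permanent perfect split, $\sigma^2=1$, whatever additional information they have. For $N\ge101$ identical players who know $N$ and observe only the winning side, there is exactly one such equilibrium, an explicit randomized bisection. With this information, and for every odd $N\ge3$, bisection is an exact Nash equilibrium of the repeated game for all discount factors at once. For large $N$ it reaches the perfect split within $\frac12\log_2N+6$ rounds on average. No common strategy with the same information, selfish or not, needs fewer than $\frac12\log_2N-2$.

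## I. Introduction

The Minority Game [1,2] was devised to find out how well self-interested players can share a resource without talking to each other. Its rules are:

- In round $t=1,2,\dots$, each of $N=2n+1\ge3$ players chooses $\sigma_i(t)=\pm1$.
- The majority $S(t)$, the sign of $A(t)=\sum_i\sigma_i(t)$, is announced.
- Players in the minority receive 1 and the others receive 0.
- The global loss $\sigma^2$ is the time average of $A(t)^2$. Coin tossing gives $N$, and the optimum is 1.

Reents, Metzler and Kinzel [3] let winners stay and losers switch with probability $p$. They found $\sigma^2=O(1)$ for $p\propto1/N$, and listed relaxation times, players with other strategies and individual probabilities as open topics. Their strategy needs a tuned $p$ and about $\sqrt N$ rounds to relax [4,5], and nothing ensures that a player wants to follow it.

Later work adjusted $p$ by feedback [4] or by evolution [6]. Closest to ours is the paper of Dhar, Sasidevan and Chakrabarti [5], from which we take the idea of fixing $p$ by making a loser indifferent. They obtain relaxation in $O(\log\log N)$ rounds, but their players are told the value of $A(t)$ and look only one round ahead. Its extensions to far-sighted players replace Nash equilibrium by another solution concept [7].

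Particular learning dynamics are known to approach efficient equilibria of the one-round game [8,9]. When only $S(t)$ is announced, folk theorems describe the equilibrium payoffs of very patient players who may be assigned different roles [10]. Identical players must first break their symmetry, which can be costly in equilibrium [11]. Obedient agents can find a nearly optimal allocation from binary feedback in $O(\log N)$ rounds [12].

We show that the first rule of Ref. [3], together with self-interest, already forces perfect coordination (Sec. III). For identical players we construct such an equilibrium and prove that foresight does not upset it (Sec. IV). For $N\ge101$ it is the only one (Sec. V). For large $N$ it is within eight rounds of the fastest common strategy that a benevolent planner could impose (Sec. VI).

## II. The Model

We consider two conditions on the play.

- **Winners stay.** If $\sigma_i(t)=-S(t)$, then $\sigma_i(t+1)=\sigma_i(t)$.
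- **Players are selfish.** No player can raise his probability of winning the current round by reversing his decision.

To state the second condition precisely, put $\Delta(t)=(|A(t)|-1)/2$. A round is *perfect* if $\Delta(t)=0$. Let $\varphi_i(t)$ be what player $i$ would have gained in round $t$ had he alone decided otherwise:

$$
\varphi_i(t)=\begin{cases}-1&\text{if he won,}\\ 0&\text{if he lost and }\Delta(t)=0,\\ 1&\text{if he lost and }\Delta(t)\ge1.\end{cases}
$$

The players are selfish if, for all $i$ and $t$,

$$
\mathbb E\big[\varphi_i(t)\,\big|\,S(1),\dots,S(t-1),\ \sigma_i(1),\dots,\sigma_i(t)\big]\le0. \tag{1}
$$

A player who responds optimally to richer information also satisfies (1), by averaging.

Neither condition is sufficient alone. Coin tossing is selfish and has $\sigma^2=N$. In the strategy of Ref. [3] winners stay, and $\sigma^2$ is of order $N^2$ when $p$ is fixed.

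We call the players **identical** if they use independent coins and one common rule, which maps the past majorities and a player's own past decisions to his probability of choosing $+1$. The rule may depend on $N$.

For such players it is convenient to fix a sequence $h$ of $t-1$ majorities and feed it to each player, regardless of what the others do. The resulting *decisions along $h$*, for rounds $1,\dots,t$, are independent and identically distributed across players. The history $h$ occurs precisely when these decisions have the majorities listed in $h$, and in that case they are the actual decisions.

## III. Solution for Arbitrary Players

In this section the players may use different rules, correlated randomness and any additional information.

We also treat players who merely learn. The bandit algorithm Exp3 [13] chooses between two actions and sees only its own payoff. Against any adaptive sequence of payoffs in $[0,1]$, its expected regret over $T$ uses, relative to either fixed action, is at most $2\sqrt{2T\ln2}<3\sqrt T$. This holds for all $T$ with a suitably decreasing learning rate (Ref. [14], Theorem 3.1).

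A *run* is a maximal sequence of consecutive rounds with the same majority. Let $\ell(t)$ be the position of round $t$ in its run. A *learner* keeps independent copies of Exp3, numbered $0,1,2,\dots$, with the actions "stay" and "switch". After losing round $t$ he consults copy $\lfloor\log_2\ell(t)\rfloor$. He does not need to know $N$.

**Theorem 1.** *Suppose that winners stay.*

*(a) If the players are selfish, then $\mathbb E|A(t)|$ is nonincreasing, and almost surely all but finitely many rounds are perfect. In particular $\sigma^2=1$.*

*(b) If the players are learners, then $\frac1T\sum_{t\le T}\mathbb E A(t)^2\to1$ for every fixed $N$ and any initial decisions.*

The reason is that an overshoot hurts those who switch, while a lasting imbalance hurts the losers who do not. The first half of this argument uses the well-known fact that the one-round game has a potential [9].

*Proof.* Write $\Delta=\Delta(t)$ and $\Delta'=\Delta(t+1)$. Suppose $R$ of the $n+1+\Delta$ losers of round $t$ switch. Let $\Gamma(t)$ be the sum of $\varphi_i(t+1)$ over these players, and $\Gamma'(t)$ the sum over the remaining losers. There are two cases.

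- If $R\le\Delta$, the majority is unchanged and $\Delta'=\Delta-R$. Then $\Gamma=-R$ and $\Gamma'=(n+1+\Delta')\mathbf 1\{\Delta'\ge1\}$.
- If $R>\Delta$, the majority flips and $\Delta'=R-\Delta-1$. Then $\Gamma=R\,\mathbf 1\{\Delta'\ge1\}$ and $\Gamma'=-(n-\Delta')$.

Call a flip with $\Delta'\ge1$ an *overshoot*. In both cases,

$$
\Delta'-\Delta+\mathbf 1\{\text{overshoot}\}\le\Gamma(t), \tag{2}
$$

$$
\mathbf 1\{\text{no flip},\ \Delta'\ge1\}\le\mathbf 1\{\text{flip}\}+\Gamma'(t)/n. \tag{3}
$$

Moreover, $\Delta$ never increases within a run. So a run containing an imperfect round is either the first run or begins with an overshoot.

(a) By (1), $\mathbb E\Gamma(t)\le0$. Hence (2) shows that $\mathbb E\Delta(t)$ is nonincreasing and that the expected total number of overshoots is at most $n$. Almost surely, only finitely many runs contain an imperfect round.

It remains to exclude an infinite run with infinitely many imperfect rounds. Fix $s$, and for $t\ge s$ let $C_t$ be the event $S(s)=\dots=S(t)$. This event is public, so (1) gives $\mathbb E[\Gamma'(t);C_t]\le0$. By (3),

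$$
\mathbb P\big(C_{t+1},\ \Delta(t+1)\ge1\big)\le\mathbb P(C_t)-\mathbb P(C_{t+1}).
$$

The right side is summable in $t$. The Borel–Cantelli lemma, applied for each $s$, completes the proof.

(b) Up to round $T$ a player uses at most $1+\log_2T$ copies, each at most $T$ times. Padding with zero payoffs shows that the bound $3\sqrt T$ applies to each copy. Put $\varepsilon_T=3N\sqrt T(1+\log_2T)$.

The sum $\sum_{t<T}\Gamma(t)$ is the total regret of all copies relative to "stay". By (2), the expected number of overshoots up to round $T$ is at most $n+\varepsilon_T$.

Let $k=2^j$. The sum of $\Gamma'(t)$ over $t<T$ with $\ell(t)\ge k$ is the total regret of the copies numbered $j$ or higher relative to "switch". Its mean is at most $\varepsilon_T$. At most $T/k$ of these times $t$ are followed by a flip.

Now count separately the imperfect rounds among the first $k$ of their run and, using (3), all later ones. Their expected number is at most

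$$
k(1+n+\varepsilon_T)+T/k+\varepsilon_T/n .
$$

Divide by $T$, let $T\to\infty$, and then let $k\to\infty$. Since $A^2\le N^2$, the claim follows. ∎

The strategy of Ref. [3] returns to imperfect rounds infinitely often for every $0<p<1$. By (a), no such value of $p$ makes it selfish.

## IV. Solution for Identical Players

From now on the players observe only the majorities and their own decisions. Put

$$
c_n=4^{-n}\binom{2n}{n},\qquad g(u)=\frac n2\binom{2n}{n}\big(u(1-u)\big)^{n-1}\quad(0<u<1).
$$

Thus $g$ is the Beta$(n,n)$ density. Let $G$ be its distribution function. For $0\le a<b\le1$, let $\theta=\theta(a,b)$ be the unique solution in $(a,b)$ of

$$
\int_\theta^b(1-u)\,g(u)\,du=\int_a^\theta u\,g(u)\,du. \tag{4}
$$

Equivalently, if $m(a,b)$ is the mean of $g$ conditioned on $(a,b)$,

$$
G(b)-G(\theta)=m(a,b)\,\big[G(b)-G(a)\big]. \tag{5}
$$

The **bisection strategy** keeps an interval $(a,b)$, initially $(0,1)$, which everybody can compute from the majorities.

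- A player who has won at least once never changes his decision again.
- A player who has never won chooses $+1$ with probability $(\theta-a)/(b-a)$.
- After the round, the interval becomes $(a,\theta)$ if $S=+1$ and $(\theta,b)$ if $S=-1$.

The construction is symmetric under $u\mapsto1-u$, and the first round is a fair coin toss. For $N=3$, for example, the losers of the first round switch with probability $1/4$.

An equivalent description resembles the splitting algorithms for multiple-access channels [15]. Each player draws a private *label* $U_i$, uniform on $(0,1)$, and chooses $+1$ whenever $U_i<\theta$. Along any fixed history, his label leaves the interval at his first win, and afterwards lies on the same side of every threshold. Until then it is uniform on the current interval. The two descriptions therefore give the same law of decisions along every history, and so agree even when some other player deviates.

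Let $M$ be the median of the $N$ labels. If everybody follows the strategy, then $S=+1$ exactly when $M<\theta$. Hence a history $h$ occurs exactly when $M$ lies in its interval. Each history has positive probability, even given one player's label.

**Theorem 2.** *Let $N\ge3$ be odd, and let all players but one use bisection. For every $t$, no strategy gives the remaining player a higher probability of winning round $t$ than bisection does.*

*Consequently bisection is selfish. It is also a Nash equilibrium whenever each player values his wins with nonnegative summable weights, which may differ between players. This includes all discount factors and all finite horizons.*

A player might hope to sacrifice some rounds in order to mislead the others, or to learn more about them. The theorem says that this never helps in any later round.

*Proof.* Let $X<Y$ be the $n$-th and $(n+1)$-th smallest of the other $2n$ labels. Their densities are $2(1-u)g(u)$ and $2ug(u)$. So for a history $h$ with interval $(a,b)$, Eq. (4) says

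$$
\mathbb P(\theta<X<b)=\mathbb P(a<Y<\theta)=:w_h. \tag{6}
$$

At threshold $\theta$, the decision $+1$ wins exactly when $X>\theta$, and $-1$ wins exactly when $Y<\theta$.

Take any strategy and condition on its private randomness, so that its decision is a function of $h$. Whatever the player has done, $h$ can occur only if $X<b$. Indeed, either $b=1$, or $b$ was the threshold of a round with majority $+1$, in which at least $n$ of the others chose $+1$. Likewise $h$ can occur only if $Y>a$. With either decision, (6) now gives

$$
\mathbb P(h\text{ occurs and he wins the next round})\le w_h. \tag{7}
$$

Suppose instead that he uses bisection with label $u$. If $u<\theta$, he wins when $X>\theta$, and then $M=X$. The event in (7) is therefore exactly $\{\theta<X<b\}$. If $u>\theta$, it is exactly $\{a<Y<\theta\}$. So bisection attains equality in (7) for every $h$. Summing over the histories of length $t-1$ proves the first claim, and summing over $t$ with weights gives the Nash property.

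Finally, if (1) failed in round $t$, reversing the decision where it fails would raise the probability of winning that round. ∎

## V. Uniqueness of the Solution

Bisection looks like a protocol that the players would have to agree on. In fact the two conditions of Sec. II leave identical players no alternative.

**Theorem 3.** *Let $N\ge101$. If the players are identical and selfish, and winners stay, then their rule coincides with bisection in every situation that arises with positive probability.*

Our assumption keeps a winner in place for one round only. The main task is to show that he will not move after later losses either. We need two lemmas.

**Lemma 1.** *Let $n\ge50$, and let $(a,b)$ be an interval generated by bisection with $0<a<b<1$. Then $\rho=(b-a)/(1-a)$ satisfies $4\rho\le a(1-\rho)^2$.*

*Proof.* Put $\lambda=b(1-a)/[a(1-b)]$. We first show that $\lambda\le6/5$. Since $\lambda$ is invariant under reflection of the interval, we may assume for this purpose that $a\ge1/2$. Then $(a,b)$ is contained in some $(c,\theta)$ with $c\ge1/2$ and $\theta=\theta(c,1)$. By (5),

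$$
1-G(\theta)\ge\tfrac12\,[1-G(c)].
$$

In the variable $y=\ln[u/(1-u)]$, the density $g$ becomes $\frac12nc_n\cosh^{-2n}(y/2)$. This is log-concave, so its hazard rate, the density divided by the upper tail, is nondecreasing [16]. At $y=0$ the hazard rate is $nc_n$. Its integral over the image of $(c,\theta)$ is at most $\ln2$, and therefore

$$
\ln\lambda\le\frac{\ln2}{nc_n}.
$$

The sequence $nc_n$ increases and $50c_{50}>3.97$. Hence $\ln\lambda<0.175<\ln(6/5)$.

For any $0<a<b<1$ we have $\rho/[a(1-\rho)]=\lambda-1$ and $1/(1-\rho)\le\lambda$. Thus $4\rho/[a(1-\rho)^2]\le4\lambda(\lambda-1)\le24/25$. ∎

**Lemma 2.** *Let $n\ge3$, and let $a,\gamma\in(0,1)$ satisfy $4\gamma\le a(1-\gamma)^2$. Let $F\sim\mathrm{Bin}(2n,a)$. Given $F$, let $V\sim\mathrm{Bin}(F,\gamma)$ and $Z\sim\mathrm{Bin}(2n-F,\gamma)$ be independent. Then*

$$
\mathbb E\big[\operatorname{sign}(n-F+V-Z);\ F<n\le F+Z\big]>0, \tag{8}
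$$

*where $\operatorname{sign}0=0$.*

*Proof.* On the event in (8), write $F=n-j$, $V=v$ and $Z=j+z$, with $j\ge1$ and $v,z\ge0$. The sign is that of $v-z$. Put $\pi_j=\mathbb P(F=n-j)$ and $J=V+Z=j+v+z$. The outcome $(j,v,z)$ has probability

$$
\pi_j\binom{n-j}{v}\binom{n+j}{j+z}\gamma^J(1-\gamma)^{2n-J}.
$$

Consider first the outcomes with $J\le n$. The product of the binomial coefficients is

$$
\frac{(n-j)!\,(n+j)!}{(j+v)!\,(n-v)!\,(j+z)!\,(n-z)!}\ \prod_{i=1}^j(v+i)(n-j-v+i).
$$

The fraction is symmetric in $v$ and $z$, while

$$
(v+i)(n-j-v+i)-(z+i)(n-j-z+i)=(v-z)(n-J).
$$

So for $v>z$ the outcome $(j,v,z)$ is at least as likely as $(j,z,v)$, and each such pair contributes a nonnegative amount to (8). The pair with $j=1$, $v=1$, $z=0$ contributes

$$
\pi_1\gamma^2(1-\gamma)^{2n-2}\,\frac{(n+1)(n-2)}2\ \ge\ 2\pi_1\gamma^2(1-\gamma)^{2n-2}. \tag{9}
$$

It remains to bound the outcomes with $J>n$. The variable $J=V+Z$ is $\mathrm{Bin}(2n,\gamma)$ and independent of $F$. Union bounds give

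$$
\mathbb P(F<n)\le\binom{2n}{n+1}(1-a)^{n+1}=\pi_1a^{1-n},
$$

$$
\mathbb P(J>n)\le\binom{2n}{n+1}\gamma^{n+1}<2\cdot4^{n-1}\gamma^{n+1}.
$$

These outcomes thus have total probability less than $2\pi_1\gamma^2(4\gamma/a)^{n-1}$. By hypothesis this is at most the right side of (9). ∎

*Proof of Theorem 3.* We use induction on $t$. Suppose the rule agrees with bisection before round $t$, so that the earlier decisions can be generated by labels. Fix a history $h$ of length $t-1$, with interval $(a,b)$. If $t>1$, we may assume by symmetry that its last majority is $+1$. Then $b<1$ was the last threshold, so the players with labels above $b$ have just won and choose $-1$ again. If $t=1$ there are no such players.

Consider the decisions in round $t$ along $h$. Players with labels in $(a,b)$ all have the same past. Let $s$ be their probability of choosing $+1$. If $a>0$, let $p$ be the probability of choosing $-1$ given that the label is below $a$.

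Single out one player. Among the other $2n$, let $F$ have labels below $a$, let $H$ have labels below $b$, and let $K$ choose $+1$. His payoff from $+1$ minus his payoff from $-1$ is $\psi=\operatorname{sign}(n-K)$.

If his label is below $a$, then $h$ occurs exactly when $F<n\le H$. If it lies in $(a,b)$, then $h$ occurs exactly when $F\le n\le H$. Up to positive factors, his expected advantage from $+1$ in these two situations is

$$
D=\mathbb E[\psi;\ F<n\le H],\qquad D'=D+\mathbb E[\psi;\ F=n].
$$

*Step 1: if $a>0$, then $p=0$.* Suppose $p>0$. Selfishness requires $D\le0$. If $s$ were zero, we would have $K\le F$ and hence $D>0$. So $s>0$, and selfishness requires $D'\ge0$. It follows that

$$
\mathbb E[\psi\mid F=n]\ge0. \tag{10}
$$

Put $\gamma=s\rho\in(0,1)$, with $\rho$ as in Lemma 1. Then $K=F-V+Z$, where, given $F$, the variables $V\sim\mathrm{Bin}(F,p)$ and $Z\sim\mathrm{Bin}(2n-F,\gamma)$ are independent. Given $F=n$ we have $\psi=\operatorname{sign}(V-Z)$. Its mean is strictly increasing in $p$ and vanishes at $p=\gamma$. Thus (10) implies $p\ge\gamma$.

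Next, $H\ge F+Z$, and $\psi=1$ whenever $F+Z<n$. Therefore

$$
D\ge\mathbb E[\psi;\ F<n\le F+Z].
$$

The right side is nondecreasing in $p$, so it is at least its value at $p=\gamma$. Since $\gamma\le\rho$, Lemmas 1 and 2 show that this value is positive. This contradicts $D\le0$.

*Step 2: the value of $s$.* All players with labels below $a$ now choose $+1$, and all those above $b$ choose $-1$. So $(F,H,K)$ has the same law as if the others used the threshold $\vartheta=a+s(b-a)$. The event $F\le n\le H$ is $\{X<b,\ Y>a\}$, and hence

$$
D'=\mathbb P(\vartheta<X<b)-\mathbb P(a<Y<\vartheta).
$$

This is strictly decreasing in $\vartheta$ and vanishes at $\theta$, by (6). If $\vartheta<\theta$, then $D'>0$ forces $s=1$, that is $\vartheta=b$, a contradiction. If $\vartheta>\theta$, then $D'<0$ forces $\vartheta=a$, again a contradiction. Thus $\vartheta=\theta$, which completes the induction. ∎

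## VI. Relaxation Time

Let $\tau_0$ be the first perfect round, and let $\tau\ge\tau_0$ be the first round from which on all rounds are perfect.

**Theorem 4.** *(a) For identical players with any rule, selfish or not, $\mathbb E\tau_0\ge\frac12\log_2N-2$.*

*(b) For bisection and all sufficiently large $N$, $\mathbb E\tau\le\frac12\log_2N+6$.*

The first round leaves about $\sqrt N$ plausible values of $A$, and each announcement carries at most one bit. Selfish players use almost all of this capacity, because indifference makes the two announcements nearly equally likely.

*Proof.* (a) Along a fixed history, the number of players choosing $+1$ in the next round is $\mathrm{Bin}(N,q)$ for some $q$. It equals $n$ or $n+1$ with probability

$$
\binom Nn\big(q(1-q)\big)^n\le\beta:=2c_{n+1}\le\frac2{\sqrt{\pi(n+1)}}<\frac2{\sqrt N}.
$$

There are fewer than $2^t$ histories of length less than $t$, so $\mathbb P(\tau_0\le t)\le2^t\beta$. Put $L=\log_2(1/\beta)>0$ and $y=\lfloor L\rfloor+1-L\in(0,1]$. Then

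$$
\mathbb E\tau_0\ge\sum_{t=0}^{\lfloor L\rfloor}(1-2^{t-L})\ge L+y-2^y\ge L-1\ge\tfrac12\log_2N-2.
$$

(b) Let $M_-<M<M_+$ be the three central labels, and put

$$
d=\min\{G(M_+)-G(M),\ G(M)-G(M_-)\},\qquad W=4M(1-M).
$$

Once the interval has $G$-mass at most $d$, it contains no label except $M$. From then on $n$ players stay on each side, and every round is perfect.

*Contraction of the interval.* By symmetry assume $M>1/2$, and put $r=m(M,1)$. Every interval after the first has $1/2\le a<M$. Since $m$ increases in both arguments, $1/2\le m(a,b)\le r$, and this holds for the first interval too. By (5), each round multiplies the mass by at most $r$. Using $\log_2x\ge x-1$ on $[1,2]$, we obtain

$$
\tau\le2+\frac{\log_2(1/d)}{\log_2(1/r)}\le2+\frac r{1-r}\log_2\frac1d. \tag{11}
$$

Under $g$ conditioned on $(M,1)$, the variable $w=4u(1-u)$ has density proportional to $w^{n-1}(1-w)^{-1/2}$ on $(0,W)$. The second factor increases, so the mean of $w$ is at least $nW/(n+1)$. By Jensen's inequality, $4r(1-r)\ge nW/(n+1)$. This gives $(2r-1)^2\le1-W+1/n$ and $1-r\ge W/8$. With $\xi=1/W-1$, therefore,

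$$
\frac r{1-r}=1+\frac{2r-1}{1-r}\le1+8(1+\xi)\sqrt{\xi+1/n}. \tag{12}
$$

*The gap.* Given $M$, the label $M_+$ has density $n(1-u)^{n-1}/(1-M)^n$ on $(M,1)$. Its ratio to $g(u)$ is at most $M\Lambda$, where $\Lambda=2/(c_nW^n)>1$. The corresponding ratio for $M_-$ is at most $(1-M)\Lambda$. Hence $\mathbb P(d\le x\mid M)\le\Lambda x$. Integrating this bound gives

$$
\mathbb E[\ln(1/d)\mid M]\le\ln(e\Lambda)\le\ln(2e/c_n)+n\xi. \tag{13}
$$

*Averaging.* The median has density proportional to $(u(1-u))^n$, so $W$ is Beta$(n+1,\frac12)$. For $k\le n$,

$$
\mathbb E\xi^k=\prod_{i=0}^{k-1}\frac{i+1/2}{n-i}.
$$

In particular $\mathbb E[n\xi]=1/2$, and each fixed moment of $n\xi$ stays bounded as $n\to\infty$. Inserting (12) and (13) into (11), and using $c_n\sim\sqrt{2/(\pi N)}$, we find

$$
\mathbb E\tau\le2+\log_2\frac{2e^{3/2}}{c_n}+O\!\left(\frac{\log n}{\sqrt n}\right)=2+\tfrac12\log_2(2\pi e^3N)+o(1).
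$$

Since $2\pi e^3<2^7$, the claim follows. ∎

## VII. Concluding Remarks

Once winners stay, the switching probabilities need not be imposed from outside. Every selfish choice of them leads to $\sigma^2=1$. For large populations of identical players who see only the winning side, the choice is unique, survives any amount of foresight, and is optimally fast up to an additive constant.

Uniqueness has been proved only under the one-round condition (1). For a single positive discount factor there may be other equilibria in which winners stay. We also do not know whether logarithmic relaxation holds for all selfish players with different rules, and we claim no such rate for the learners.

Finally, under bisection the player with the median label never wins. Restarting the strategy at prescribed rounds reassigns this role at random. Winners may then move at the restarts, but the proof of Theorem 2 applies to each block, so the Nash property is preserved.
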